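# Chasing the Core: A Sharp Threshold for Fair Cache Allocation with Reloading Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared cache can be made fair by drawing its contents, for each batch of queries, from a lottery in the *core*. A new lottery for every batch can, however, force a great deal of reloading. We ask how much of this reloading is avoidable. There are $m$ views of unit size, and the tenants have additive utilities that change between batches. An online policy must be in the $\alpha$-approximate core in every batch. We compare its expected number of loads with that of the best offline policy that is always in the exact core.

With no limit on the number of tenants or on running time, the optimal competitive ratio is $\Theta(\log m)$ for fixed $\alpha>2$ and $m^{\Theta(1)}$ for $\alpha=2$. It is $2^{\Theta(m)}$ for fixed $1<\alpha<2$, and infinite for $\alpha=1$ once $m\ge4$. For any fixed number $N\ge2$ of tenants, the threshold between logarithmic and at least linear ratios is exactly $2N/(N+1)$. The threshold comes from the geometry of the core: a mixture of core lotteries can be blocked by any factor below $2N/(N+1)$, but not by that factor.

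## 1. Introduction

Analytics clusters keep frequently used data in a cache that all tenants share. The ROBUS platform of Kunjir, Fain, Munagala and Babu [13] manages such a cache in batches. For each batch it computes a lottery over sets of cached views. Its authors show that the proportionally fair (PF) lottery lies in the *randomized core*: no group of tenants can do better by running the cache for its proportional share of the probability.

This guarantee ignores what the cache already holds. The experiments in [13] report delays from frequent cache updates, and the paper tries a *stateful* variant that multiplies the utility of cached views by a constant greater than one.

**Must a Fair Cache Keep Reloading?** Consider two tenants and a cache that holds one of the three views in Table 1.

| Tenant | Odd batches: $R,S,Y$ | Even batches: $R,S,Y$ |
|---|---|---|
| A | 9, 0, 10 | 0, 9, 10 |
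| B | 9, 0, 6 | 0, 9, 6 |

*Table 1: Utilities in alternating batches*

**Scenario 1:** The administrator runs PF. Since $\frac12(\frac{10}{9}+\frac69)<1$, it caches $R$ in odd batches and $S$ in even ones. Every batch causes a load.

**Scenario 2:** The administrator switches to the stateful variant. The cached view is always worthless in the next batch, so boosting it changes nothing.

**A better scenario:** The administrator loads $Y$ once and keeps it. Tenant A would lose from any change, and tenant B alone could secure only $4.5$. So $Y$ is in the core in every batch.

The core thus leaves a freedom that PF does not use. Using it online is difficult, because the policy does not know which lottery will stay fair. The standard remedy is to hedge among the candidates, but the core is not convex, and a hedge can itself be unfair. This leads to our question.

> *How closely can an online policy stay to the core while loading almost as little as the best core policy in hindsight?*

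### Our Contributions

- In Section 2, we set up the problem for unit-size views and additive utilities, and state the optimal competitive ratios.
- In Section 3, we show that the convex hull of the core lies in the $\frac{2N}{N+1}$-approximate core, and that this factor is the best possible.
- In Section 4, we give online policies above, at and below this factor. They combine Section 3 with known techniques from online algorithms.
- In Section 5, we prove the lower bounds. The main one shows that, when the number of tenants may grow with $m$, every fixed factor below $2$ forces a ratio exponential in $m$. Every fixed factor above $2$ allows a logarithmic one.

## 2. The Stateful Cache Model

There are $m$ views of unit size, a cache of integer capacity $k\ge1$, and $N$ tenants. In each batch, tenant $i$ has utility $U_i(j)\ge0$ for view $j$. Utilities are additive, and each tenant has positive utility for some view. They may change arbitrarily between batches, and we omit the batch index from $U_i$.

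The sequence of batches is fixed in advance. An online policy sees batch $t$ and then chooses which views to cache for it. Loading a view costs $1$, eviction is free, and the cache starts empty.

The *allocation* $x_t$ of a policy lists the probability that each view is cached in batch $t$, taken over all of the policy's coins. It lies in

$$\mathcal P=\Big\{x\in[0,1]^m:\ \sum_j x_j\le k\Big\},$$

and tenant $i$ has expected utility $U_i(x_t)=\sum_j U_i(j)x_{t,j}$. Even for a randomized online policy, $x_t$ is a deterministic function of the first $t$ batches.

**Definition 1.** Let $\alpha\ge1$. A nonempty set $T$ of tenants *$\alpha$-blocks* $x$ if some $z\in\frac{|T|}{N}\mathcal P$ has $U_i(z)\ge\alpha U_i(x)$ for all $i\in T$, with at least one strict inequality. The *$\alpha$-core* is the set of allocations that no set $\alpha$-blocks.

The $1$-core is the randomized core of [13], and we simply call it the core. It is nonempty [13, Theorem 2]. The $\alpha$-core grows with $\alpha$.

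**Definition 2.** An *$\alpha$-core policy* is one whose allocation is in the $\alpha$-core in every batch. Let OPT be the infimum of the expected number of loads over core policies that know the whole sequence. An online policy is *$\rho$-competitive* if its expected number of loads is at most $\rho\cdot\mathrm{OPT}+b$, with $b$ independent of the sequence.

Let $\mathcal R_\alpha(m,N)$ be the optimal ratio of an online $\alpha$-core policy, in the worst case over $k$. Put

$$\mathcal R_\alpha(m)=\sup_N\mathcal R_\alpha(m,N),\qquad \alpha_N=\frac{2N}{N+1}.$$

These definitions place no limit on running time.

**Theorem 1.** *In the above model:*

1. *$\mathcal R_1(m)=\infty$ for $m\ge4$.*
2. *$\mathcal R_\alpha(m)=2^{\Theta(m)}$ for every fixed $\alpha\in(1,2)$.*
3. *$\Omega(m^{1/20})\le\mathcal R_2(m)\le4m$.*
4. *$\mathcal R_\alpha(m)=\Theta(\log m)$ for every fixed $\alpha>2$. Moreover, $\mathcal R_{2+\epsilon}(m)=\Theta(\epsilon^{-1}\log m)$ uniformly for $m^{-1/20}\le\epsilon\le1$.*
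5. *For fixed $N\ge2$ and fixed $\alpha\ge1$, $\mathcal R_\alpha(m,N)$ is $\Theta(\log m)$ if $\alpha>\alpha_N$, and $\Omega(m)$ if $\alpha<\alpha_N$.*

*The upper bounds hold for every $k$, and the lower bounds already hold for $k=1$.*

The upper bounds are Theorems 3–5, and the lower bounds are Theorems 6–10.

**Fractional loads.** Call $\|(x_t-x_{t-1})_+\|_1$ the *fractional load* of batch $t$, where $x_0=0$. The expected number of loads in a batch is at least its fractional load. The converse holds up to a factor $2$, by a standard rounding argument from paging [2, 4].

**Lemma 1.** *Any sequence $x_1,x_2,\ldots\in\mathcal P$ chosen online is the sequence of allocations of an online policy whose expected number of loads is at most twice the total fractional load.*

*Proof.* Maintain a distribution over cache contents with the required marginals. Handle the decreasing coordinates first, by eviction. To raise a coordinate $j$ by $\eta$, add view $j$ to a mass $\eta$ of sets that lack it. A mass of at most $\eta$ now has size $k+1$.

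The mean size is at most $k$, so while oversized sets remain, some set has size below $k$. Pair as much mass as possible of an oversized set and such a set, and move a view that the second lacks from the first to the second. This preserves the marginals and costs one load per unit of oversized mass removed. After finitely many moves no set is oversized, and the total cost is at most $2\eta$. ∎

## 3. Mixing Allocations in the Core

### 3.1 A Linear Constraint from a Blocking Coalition

Suppose $T$ blocks the current allocation. Every core allocation must treat *some* member of $T$ well, which is a disjunction of linear constraints. Using the subsets of $T$, we can replace the disjunction by a single linear constraint, at the price of a factor $\alpha_N$.

**Lemma 2.** *Suppose $U_i(x)>0$ for all $i$, and $T$ $\alpha$-blocks $x$ using $z$. Define $c\in\mathbb R^m_{\ge0}$ by*

$$c_j=\frac{2}{|T|+1}\sum_{i\in T}\frac{U_i(j)}{U_i(z)}. \tag{1}$$

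*Then $c\cdot x<\alpha_N/\alpha$, while $c\cdot y\ge1$ for every $y$ in the core.*

*Proof.* Each ratio $U_i(x)/U_i(z)$ with $i\in T$ is at most $1/\alpha$, and one is smaller. Hence $c\cdot x<\frac{2|T|}{(|T|+1)\alpha}\le\alpha_N/\alpha$.

Let $y$ be in the core, and sort the ratios $U_i(y)/U_i(z)$, $i\in T$, as $r_1\le\dots\le r_{|T|}$. The $s$ tenants with the smallest ratios can afford $\frac{s}{|T|}z\in\frac sN\mathcal P$. If $r_s<s/|T|$, all of them strictly prefer this to $y$, which is impossible. Therefore

$$\sum_s r_s\ge\sum_{s=1}^{|T|}\frac{s}{|T|}=\frac{|T|+1}{2}.\qquad∎$$

### 3.2 The Convex Hull of the Core

To see that the factor $\alpha_N$ is needed, let $k=1$, $N\ge2$ and $0<\delta<1$. We call a batch *cyclic* if every view is of one of the following kinds, and at least one view is common.

- A view of *class* $s\in\{1,\dots,N\}$ gives tenant $i$ utility $(\ell+\delta)/N$, where $\ell\in\{1,\dots,N\}$ and $\ell\equiv i+s \pmod N$.
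- A *common* view gives every tenant utility $1$.
- A *useless* view gives every tenant utility $0$.

**Lemma 3.** *In a cyclic batch, caching a view of any class with probability one is in the core.*

*Proof.* No utility exceeds $(N+\delta)/N$. A coalition of $r<N$ tenants can therefore give each member at most $\frac rN\cdot\frac{N+\delta}{N}<\frac{r+\delta}{N}$. Its best-off member already has at least $(r+\delta)/N$.

The coalition of all tenants contains a tenant who has $(N+\delta)/N$. That tenant loses unless all the probability stays within the same class, and then nobody gains. ∎

**Theorem 2.** *The closed convex hull of the core is contained in the $\alpha_N$-core. For $N\ge2$, no smaller factor has this property for all instances.*

*Proof.* Let $x$ lie in the closed convex hull. Considering singleton coalitions gives $U_i(y)\ge\frac1N\max_jU_i(j)>0$ for every core allocation $y$, so the same holds for $x$. If $x$ were $\alpha_N$-blocked, Lemma 2 would give a vector $c$ with $c\cdot x<1$ and $c\cdot y\ge1$ on the whole core, a contradiction.

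For tightness, take a cyclic batch with one view of each class. The uniform mixture of these views gives each tenant $1/\alpha_N+\delta/N$, whereas the common view gives each tenant $1$. Let $\delta\to0$. ∎

## 4. Online Policies

### 4.1 Above the Threshold

Our policy changes its allocation only when some coalition blocks it. It then takes a multiplicative step toward the constraint of Lemma 2. The step and its analysis follow the entropic method for online covering constraints [2, 3].

Let $\alpha=\alpha_N+\epsilon$ with $0<\epsilon\le1$, and set

$$\delta=\frac14\Big(1-\frac{\alpha_N}{\alpha}\Big)\ge\frac{\epsilon}{12},\qquad \beta=\frac\delta m,\qquad \mathcal Q=\{x\in\mathcal P: x_j\ge\beta\ \ \forall j\}.$$

Write $D(p\,\|\,x)=\sum_j\big(p_j\ln(p_j/x_j)-p_j+x_j\big)$, which is nonnegative.

**Algorithm 1.** Start with $x=\beta\mathbf 1$. In each batch, repeat the following while some coalition $\alpha$-blocks $x$, and then output $x$.

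1. Compute $c$ from (1), and put $\lambda=\delta/\|c\|_\infty$.
2. Put $\hat x_j=x_je^{\lambda c_j}$ for all $j$.
3. Replace $x$ by $\arg\min_{p\in\mathcal Q}D(p\,\|\,\hat x)$.

**Theorem 3.** *For $0<\epsilon\le1$, Algorithm 1, rounded by Lemma 1, is an $(\alpha_N+\epsilon)$-core policy with competitive ratio $O(\epsilon^{-1}\log(m/\epsilon))$.*

*Proof.* Let $y_1,y_2,\ldots$ be the allocations of any core policy. Put $y_0=0$, and let $F$ be its total fractional load. A coordinate cannot decrease in total by more than it increases, so $\sum_t\|y_t-y_{t-1}\|_1\le2F$.

Put $\tilde y_t=(1-\delta)y_t+\beta\mathbf 1\in\mathcal Q$. We use the potential $\Phi=D(\tilde y_t\,\|\,x)$, which starts at $0$. In each batch, let the offline policy move first.

*Offline moves.* On $\mathcal Q\times\mathcal Q$ we have $|\partial D/\partial p_j|=|\ln(p_j/x_j)|\le\ln(1/\beta)$. These moves therefore raise $\Phi$ by at most $2F\ln(1/\beta)$ in total.

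*Online steps.* Since $x\ge\beta\mathbf 1$, every tenant has positive utility, and Lemma 2 applies. It gives $c\cdot x\le1-4\delta$ and $c\cdot\tilde y_t\ge1-\delta$. Because $\lambda c_j\le\delta$,

$$\sum_j(\hat x_j-x_j)\le e^\delta\lambda\,c\cdot x\le\lambda\,\frac{1-4\delta}{1-\delta}\le\lambda(1-3\delta).$$

The projection $x'$ in Step 3 has coordinates $x'_j=\operatorname{median}(\beta,\hat x_je^{-\mu},1)$ for some $\mu\ge0$. As $\hat x_j\ge\beta$, we get $x'\le\hat x$. So the step has fractional load at most $\lambda$.

By the Pythagorean inequality for Bregman projections,

$$D(\tilde y_t\|x')\le D(\tilde y_t\|\hat x)=D(\tilde y_t\|x)-\lambda\,c\cdot\tilde y_t+\sum_j(\hat x_j-x_j)\le D(\tilde y_t\|x)-2\delta\lambda.$$

*Termination.* For $i\in T$ we have $U_i(z)\ge U_i(x)\ge\beta U_i(j)$, so $c_j\le2/\beta$. Each step therefore lowers $\Phi$ by at least $\delta^2\beta$. Since $\Phi=O(m\log(1/\beta))$ throughout, a batch takes $\mathrm{poly}(m/\epsilon)$ steps.

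Summing over all steps gives $\sum\lambda\le\delta^{-1}F\ln(1/\beta)$. The starting point costs a further $\delta$, and Lemma 1 doubles the total. ∎

Blocking can be tested with one linear program per coalition. Algorithm 1 thus solves $2^N\mathrm{poly}(m/\epsilon)$ linear programs per batch.

### 4.2 At the Threshold

We use Sellke's theorem on chasing convex bodies [17]. For every norm on $\mathbb R^m$, there is an online algorithm that receives nonempty compact convex sets $K_1,K_2,\ldots$ and chooses $x_t\in K_t$. Its total movement is at most $m$ times that of any sequence $y_t\in K_t$ with the same starting point.

**Theorem 4.** *There is a $4m$-competitive $\alpha_N$-core policy.*

*Proof.* Use the $\ell_1$ norm, start at $0$, and let $K_t$ be the closed convex hull of the core of batch $t$. By Theorem 2, each $x_t$ is in the $\alpha_N$-core. An offline core policy with total fractional load $F$ moves at most $2F$, so the online fractional load is at most $2mF$. Apply Lemma 1. ∎

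### 4.3 Below the Threshold

Here we give up hedging and try the points of a finite net one at a time, as in marking algorithms for paging [19].

**Theorem 5.** *For $1<\alpha<2$, there is an $\alpha$-core policy with competitive ratio at most $\frac m\delta\big(e(3+1/\delta)\big)^m$, where $\delta=(\alpha-1)/2$.*

*Proof.* Put $h=\delta k/m$. Let $G$ consist of the vectors $g$ with $g_j=\min(1,hn_j)/\alpha$, where the $n_j$ are nonnegative integers of sum at most $m/\delta+2m$. Then $G\subseteq\mathcal P$, and

$$|G|\le\binom{\lfloor m/\delta\rfloor+3m}{m}\le\big(e(3+1/\delta)\big)^m.$$

Given $y\in\mathcal P$, the choice $n_j=\lceil y_j/h\rceil+1$ yields a point $g(y)\in G$. It satisfies $\alpha g(y)\ge y'$ for every $y'\in\mathcal P$ with $y'\le y+h\mathbf 1$. If such a $y'$ is in the core, then $g(y)$ is in the $\alpha$-core, because a coalition that $\alpha$-blocks $g(y)$ also blocks $y'$.

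The policy works in phases. A point of $G$ is *alive* if it has been in the $\alpha$-core in every batch of the current phase. The policy stays at an alive point until it dies, and then moves to another alive point, drawing a new cache with at most $k$ loads. If a batch leaves no point alive, that batch begins a new phase. A phase costs at most $k|G|$.

Suppose consecutive phases begin at batches $s$ and $t$. An offline core policy has fractional load more than $h$ in batches $s+1,\dots,t$, since otherwise $g(y_s)$ would have stayed alive through batch $t$. The ratio is therefore at most $k|G|/h=m|G|/\delta$. ∎

## 5. Lower Bounds

Throughout this section $k=1$. Fix an online $\alpha$-core policy. Its allocations are determined by the input, so we may design each batch using the previous allocation $x=x_{t-1}$, and the resulting sequence is still fixed in advance.

Each proof builds, after an arbitrary history, a *phase* of batches with two properties:

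- the policy has total fractional load at least $\rho$ in the phase;
- a single allocation lies in the core of every batch of the phase.

The offline policy pays at most $1$ per phase. Repeating phases shows that the competitive ratio is at least $\rho$, whatever the additive constant.

We often use the fact that a fractional load of $\Lambda$ raises the utility of tenant $i$ by at most $\Lambda\max_jU_i(j)$. Views not mentioned in a construction have utility zero for the tenants being described.

### 5.1 A Fixed Number of Tenants

**Theorem 6.** *For fixed $\alpha\ge1$ and any $N$, $\mathcal R_\alpha(m,N)=\Omega(\log m)$.*

*Proof.* Put $r=\lceil2\alpha\rceil$ and $H=\lfloor\log_rm\rfloor$. Start with $r^H$ live views. In each batch, keep alive the $1/r$ fraction of the live views that have the least mass under $x$. Give every tenant utility $1$ for these views.

The live views had total mass at most $1/(2\alpha)$. They must now have mass at least $1/\alpha$, or the set of all tenants $\alpha$-blocks. So each of $H$ batches costs at least $1/(2\alpha)$. The last live view is in the core throughout. ∎

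**Theorem 7.** *For fixed $N\ge2$ and $1\le\alpha<\alpha_N$, $\mathcal R_\alpha(m,N)=\Omega(m)$.*

*Proof.* Choose $\delta\in(0,1)$ with $\alpha\big(1/\alpha_N+(N+5)\delta\big)<1$. Set aside $\lceil1/\delta\rceil$ *spare* views, and call the other $d$ views *main*. A main view is *heavy* in a batch if $x_j>\delta$.

Each batch is cyclic, with parameter $\delta$. The spare view of least mass is common, and the other spare views and the heavy views are useless. Assign the remaining views one at a time to the class whose current mass is least. Each class then has mass at most $1/N+\delta$. Hence, for every tenant,

$$U_i(x)\le\Big(\frac1N+\delta\Big)\Big(\frac{N+1}{2}+\delta\Big)+\delta\le\frac1{\alpha_N}+(N+3)\delta.$$

A fractional load of at most $\delta$ adds at most $2\delta$ to this. The set of all tenants would then $\alpha$-block using the common view. So each batch costs more than $\delta$.

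Fewer than $1/\delta$ views are heavy in any batch. In a phase of $\lfloor\delta d\rfloor$ batches, some main view is therefore never heavy. By Lemma 3, it is in the core throughout. ∎

### 5.2 Factors Below Two

In the last proof the offline policy chose among $m$ candidates, and each batch eliminated a constant number of them. We now let it choose a lottery spread over most of the views. Each batch will eliminate only an exponentially small fraction of the candidates.

We first give a way to dilute the endowments of a group of tenants. Given $n$ *active* tenants and an integer $L\ge2$, add $(L-1)n$ *passive* tenants, so that $N=Ln$. A passive tenant has utility

$$1-\kappa\sum_{i\text{ active}}U_i(j)$$

for every view $j$. Here $\kappa>0$ is small enough that all these utilities exceed $1-1/N$.

**Lemma 4.** *If $\|y\|_1=1$, then every coalition that blocks $y$ consists of active tenants.*

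*Proof.* Suppose $T$ blocks $y$ using $z$ and contains a passive tenant $p$. Then

$$|T|/N\ge\|z\|_1\ge U_p(z)\ge U_p(y)>1-1/N,$$

so $T$ is the set of all tenants. The quantity $U_p+\kappa\sum_{i\text{ active}}U_i$ equals $1$ at $y$ and is at most $1$ at $z$. All passive tenants are identical, so no tenant can gain unless another loses. ∎

**Theorem 8.** *There is an absolute constant $C$ such that, for $0<\epsilon<1$ and $m\ge C\epsilon^{-4}$,*

$$\mathcal R_{2-\epsilon}(m)\ge\exp\big(\Omega(\epsilon^3m)\big).$$

*Proof.* Put $K=\lceil30/\epsilon\rceil$ and $L=K^2(K+5)+1$. Set aside $LK$ spare views. If $C$ is large, there remain $d\ge m/2$ main views, and $d\ge K$. Put

$$n=\lfloor d/K\rfloor,\qquad A=\frac{d(K+5)}2 .$$

Since $d/n\le2K$, we have

$$\frac{A}{Ln}<\frac1K. \tag{2}$$

*The batches.* Let $J$ be the set of the $n$ main views of least mass under $x$. Let $v$ be the spare view of least mass. There is one active tenant for each $j\in J$. It has utility $A$ for its *private* view $j$, and utility $L(K-1)$ for $v$. Add passive tenants with parameter $L$.

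*Every batch is costly.* Each $j\in J$ has $x_j\le\frac{1}{d(1-1/K)}$. Under $x$, an active tenant therefore gets at most

$$\frac{K(K+5)}{2(K-1)}\le\frac{K+7}{2}$$

from its private view. It gets at most $1$ from $v$, because $x_v\le1/(LK)$.

Suppose the fractional load of the batch is at most $1/(LK)$. Each active tenant then gains at most $1$ through $v$. By (2), the gains through private views total less than $n/K^2$, so fewer than $n/K$ tenants gain more than $1$ that way.

At least $n(1-1/K)$ active tenants are left with utility at most $(K+13)/2$. By spending their endowment on $v$, they each get at least $(K-1)^2/K\ge K-2$. Since

$$\frac{2(K-2)}{K+13}=2-\frac{30}{K+13}>2-\epsilon,$$

they $(2-\epsilon)$-block. So every batch costs more than $1/(LK)$.

*A long phase has a fixed core allocation.* Run

$$H=\big\lfloor e^{2n/K^2}/(3K)\big\rfloor$$

batches. This fixes $H$ sets $J$. Now draw $\theta_j$ independently and uniformly from $\{3,\dots,K+2\}$ for each main view $j$.

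By symmetry, $\sum_j\theta_j\le A$ with probability at least $1/2$. For a fixed $J$ and $\ell\in\{3,\dots,K+2\}$, the number of $j\in J$ with $\theta_j\le\ell$ has mean $n(\ell-2)/K$. By Hoeffding's inequality, it exceeds $n(\ell-1)/K$ with probability at most $e^{-2n/K^2}$. A union bound over all $HK$ pairs $(J,\ell)$ gives at most $1/3$.

We can therefore fix $\theta$ with $\sum_j\theta_j\le A$ for which none of these counts is exceeded. Taking $\ell=\lceil a\rceil$, we get, for every $J$ in the phase and every real $a\in[0,K-1]$,

$$|\{j\in J:\theta_j<a+1\}|\le na/K. \tag{3}$$

(For $a\le2$ the set is empty.) Define $y$ on the main views by $y_j=\theta_j/\sum_{j'}\theta_{j'}$. In every batch, active tenant $j$ has $U_j(y)\ge\theta_j$.

Suppose a coalition of size $s$ blocks $y$ in some batch. By Lemma 4, all its members are active. Its deviation has mass at most $s/(Ln)$, so $v$ gives each member at most $a=(K-1)s/n$. By (2), the private views give the members less than $s/K$ in total.

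A member with $\theta_j\ge a+1$ needs at least $1$ from its private view, so there are fewer than $s/K$ such members. By (3), there are at most $na/K=s(K-1)/K$ other members. The coalition then has fewer than $s$ members, a contradiction. So $y$ is in the core throughout the phase.

The competitive ratio is thus at least $H/(LK)$. Finally, $2n/K^2\ge m/(2K^3)$, and for large $C$ this is at least twice $\ln(6LK^2)$. The claimed bound follows. ∎

### 5.3 Factors At and Just Above Two

The next construction encodes random covering constraints in the core. Random sign matrices of this kind were used by Klein and Young [12] to bound the iteration counts of covering algorithms. We add *tags* to the views, so that the online policy loses a factor $2$ that the offline policy avoids.

**Theorem 9.** *For all sufficiently large $m$ and $m^{-1/20}\le\epsilon\le1/50$,*

$$\mathcal R_{2+\epsilon}(m)=\Omega(\epsilon^{-1}\log m).$$

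*In particular, $\mathcal R_2(m)=\Omega(m^{1/20})$.*

*Proof.* Put $\gamma=24\epsilon<1/2$, $d=\lfloor\sqrt m\rfloor$ and $H=\lfloor\ln d/(8\gamma^2)\rfloor$. Choose a prime $B\in[\sqrt m/5,\sqrt m/2]$. The main views are the pairs $(j,s)$ with $j\in\{1,\dots,d\}$ and tag $s\in\mathbb Z_B$. The remaining views, at least $m/2$ of them, are spare.

There are $n=B^2$ active tenants $i=(g,h)\in\mathbb Z_B^2$, and passive tenants with $L=2$. Put

$$\theta_{i,s}=\frac{1+((gs+h)\bmod B)}{B}.$$

For a uniformly random active tenant, these numbers are uniform on $\{1/B,\dots,1\}$ and pairwise independent across tags.

*The batches.* A phase has $H$ batches. In batch $t$, call a tag *heavy* if its views have total mass more than $\epsilon^3$ under $x$, and *light* otherwise. Draw fresh independent uniform signs $a_{t1},\dots,a_{td}\in\{-1,1\}$.

An active tenant $i$ has utility $\theta_{i,s}(1+a_{tj})/2$ for view $(j,s)$ if $s$ is light. It has utility $1+\gamma$ for the spare view $v$ of least mass.

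*Half of the batches are costly.* For a light tag $s$, put $X_s=\sum_jx_{(j,s)}(1+a_{tj})/2\le\epsilon^3$. By the symmetry of the signs, $\sum_sX_s\le1/2$ with probability at least $1/2$, given the past. Suppose this happens.

For a random active tenant, $\sum_s\theta_{i,s}X_s$ has mean at most $(1+1/B)/4$, and variance at most $\sum_sX_s^2\le\epsilon^3$. By Chebyshev's inequality, it exceeds its mean by more than $\epsilon$ for at most $\epsilon n$ tenants. For large $m$, we have $1/B\le\epsilon$, and $v$ contributes at most $\epsilon$ under $x$.

If the fractional load is at most $\epsilon$, then at least $(1-\epsilon)n$ active tenants end with utility at most $1/4+5\epsilon$. Using $v$, they can each get at least

$$\frac{(1-\epsilon)(1+\gamma)}2\ge\frac12+11\epsilon>(2+\epsilon)\Big(\frac14+5\epsilon\Big).$$

They would $(2+\epsilon)$-block, so the load exceeds $\epsilon$. The number of such batches stochastically dominates $\mathrm{Bin}(H,1/2)$. With probability at least $1/2$, the phase therefore costs at least $\epsilon H/2$.

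*A fixed core allocation.* Put $w_j=\prod_{t=1}^H(1+2\gamma a_{tj})>0$. For fixed $t$, the variables $w_j(a_{tj}-\gamma)$ are independent across $j$. Each has mean $\gamma$, and second moment at most $4(1+4\gamma^2)^H\le4\sqrt d$.

By Chebyshev's inequality and a union bound, the probability that $\sum_jw_j(a_{tj}-\gamma)\le0$ for some $t$ is at most

$$\frac{4H}{\gamma^2\sqrt d}\le\frac{\ln d}{2\gamma^4\sqrt d}=o(1).$$

Fix signs for which all these sums are positive and the phase costs at least $\epsilon H/2$.

Fewer than $H\epsilon^{-3}\le m^{1/4}\ln m<B$ tags are ever heavy in the phase. Choose a tag $s$ that is always light, and let $y$ put mass $w_j/\sum_{j'}w_{j'}$ on view $(j,s)$. In every batch, each active tenant has

$$U_i(y)>\theta_{i,s}\,\frac{1+\gamma}{2}.$$

Any $r$ active tenants include one with $\theta_{i,s}\ge r/n$. Their deviation gives that tenant at most $\frac{r}{2n}(1+\gamma)<U_i(y)$. Together with Lemma 4, this shows that $y$ is in the core throughout.

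The ratio is at least $\epsilon H/2=\Omega(\epsilon^{-1}\log m)$. For the last claim, take $\epsilon=m^{-1/20}$ and note that a $2$-core policy is also a $(2+\epsilon)$-core policy. ∎

For $1/50\le\epsilon\le1$, the lower bound in Theorem 1(4) follows from Theorem 6 with $\alpha=3$.

### 5.4 The Exact Core

**Theorem 10.** *For $m\ge4$, $\mathcal R_1(m,6)=\infty$.*

*Proof.* Let $\Delta$ be the triangle of allocations with total mass $1$ on views $1,2,3$. Fix $r\in(0,1)$. We alternate between two kinds of batches.

In the first kind, every tenant has utility $1$ for views $1,2,3$. The core is exactly $\Delta$, so the policy moves to some $x\in\Delta$.

In the second kind, there are three active tenants, and passive tenants with $L=2$. Active tenant $i$ has utility $9+\mathbf 1[i=j]-x_i$ for view $j\le3$, and utility $2(9+r)$ for view $4$. Thus $U_i(y)=9+y_i-x_i$ for $y\in\Delta$.

The three active tenants together can secure $9+r$ each. No view is worth more than $20$, so the policy must have fractional load at least $r/20$.

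One or two active tenants can get at most $20/3<8$ each, so they block no point of $\Delta$. All three can block $y\in\Delta$ only if $y_i\le x_i+r$ for every $i$. These inequalities define a triangle with $9r^2$ times the area of $\Delta$. By Lemma 4, all other points of $\Delta$ are in the core.

After $\lfloor1/(10r^2)\rfloor$ pairs of batches, some point of $\Delta$ has therefore been in the core throughout. The policy has paid at least $\frac r{20}\lfloor1/(10r^2)\rfloor$, which is unbounded as $r\to0$. ∎

This completes the proof of Theorem 1.

### 5.5 Discussion and Future Work

**General utilities.** ROBUS allows views of different sizes and non-additive utilities. Our model covers these if the cost is the number of times a new configuration is installed: treat each feasible configuration as one view and set $k=1$. With $V$ underlying views we have $m\le2^V$. Theorem 3 then gives a $(2+\epsilon)$-core policy with ratio $O(\epsilon^{-1}(V+\log(1/\epsilon)))$. We do not determine the ratio for general utilities when the cost is the number of bytes loaded.

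**What the guarantee refers to.** Our fairness requirement concerns the distribution of the cache over all of the policy's coins. A policy could instead promise a core lottery conditionally on some earlier random choice. The lower bounds do not address that promise. By Theorem 2, the overall distribution of such a policy lies in the $\alpha_N$-core, and no better factor follows in general.

**Open questions.** At $\alpha=2$, the exponent of $m$ is only known to lie between $1/20$ and $1$. Algorithm 1 enumerates coalitions, and we do not know whether its guarantee can be achieved in time polynomial in $N$.

## 6. Related Work

**Fair caching.** The randomized core for shared caches and the stateful heuristic are due to Kunjir et al. [13], who study the latter experimentally. FairRide [15] and Friedman et al. [7] study fairness and incentives in sharing memory. Si Salem et al. [18] study long-term fairness in online caching through regret. These works do not compare the reloading of a per-batch core policy with an offline optimum.

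**Fairness theory.** Fain, Goel and Munagala [6] developed the core for participatory budgeting. Jiang, Munagala and Wang [11] and Pyne and Verma [16] study approximate cores for a single decision. Onyeze et al. [14] consider approximate core equilibria in repeated allocation of public goods. For private goods, Friedman, Psomas and Vardi [8] and He et al. [10] bound the reallocation needed to maintain fairness as agents or items arrive.

**Chasing problems.** The closest technical work is that of Bhattacharya, Buchbinder, Levin and Saranurak [3]. They chase bodies defined by packing and covering constraints, with $1+\epsilon$ slack and ratio $O(\epsilon^{-1}\log(m/\epsilon))$. Their result applies when the offline policy must match the PF utilities, since that is a covering condition. It does not apply directly to the core, which is not convex. Given Lemma 2, our Theorem 3 is an application of their method.

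Convex body chasing was introduced by Friedman and Linial [9], and linear ratios are due to Argue et al. [1] and Sellke [17]. Chasing arbitrary subsets of a finite space is a special case of metrical task systems [5]. Our results show that the approximation factor decides which of these problems the core resembles. To our knowledge, the hull theorem, the threshold and the lower bounds around it are new.

## 7. Conclusion

We studied the reloading needed to keep a shared cache near the core in every batch, for unit-size views and additive utilities. Mixing core allocations costs a factor of exactly $2N/(N+1)$ in the worst case. A policy that is allowed a fixed margin beyond this factor can hedge, and it loads within a logarithmic factor of the offline optimum. Below the threshold, the ratio is at least linear in the number of views. When the number of tenants is unrestricted, it is exponential for every fixed factor strictly between $1$ and $2$.
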